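\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{When can the discount be removed from the Hopf-Lax formula for multiobjective costs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one objective and a fixed initial time, a non-constant discount can be absorbed into the Lagrangian. With several objectives, we ask how many undiscounted Hopf-Lax steps, with arbitrary convex superlinear Lagrangians, are needed to reproduce the set-valued value function. The exact number is found for one state variable and analytic superlinear costs with positive second derivatives. It is $1$ if the objectives are proportional up to constants. It is $m+1$ if they are proportional only up to affine terms and the Hamiltonian is a polynomial of degree $2m$. In all other cases it is infinite. In any dimension, for a dense class of smooth conflicting costs with positive definite Hessians, no other smooth problem with positive definite Hessians has the same value function for all terminal costs, apart from scalings and rearrangements of the discount.
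\end{abstract}

\section{Introduction}

We consider the problem of minimizing
$$
\int_t^T d_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T)) \eqno(P)
$$
over the arcs with $y(t)=x\in\RR^n$. The functions $L,g:\RR^n\to\RR^d$ collect $d$ objectives, which are compared by means of a cone $C$, and $d_t$ is a positive discount factor. The value $U(t,x)$ is the closure of the set of attainable costs plus $C$.

Without discount, Hamel and Visetti \cite{HV} extended the formula of Lax and Hopf \cite{Lax,Hopf} to this setting: $U$ is generated by straight lines. Rinc\'on-Zapatero \cite{RZ} treated one discounted objective. Visetti \cite{V} combined the two features and obtained, for convex terminal costs, a finite dimensional formula for $U$. That formula is more complicated than the classical one. Its arcs are curved, their cost is an integral in time, and an intersection is taken over all weights in the dual cone.

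We ask how far it can be simplified. If $d=1$, convex duality gives for each $t$ a new Lagrangian for which the classical formula holds. For $d\ge2$ we allow more freedom and look for a formula with $N$ undiscounted steps,
\begin{equation}\label{HL}
U(t,x)=\inf_{w_1,\dots,w_N\in\RR^n}\Big[\sum_{j=1}^N\Lambda^j(w_j)+d_t(T)\,g\Big(x+\sum_{j=1}^Nw_j\Big)+C\Big].
\end{equation}
The functions $\Lambda^j:\RR^n\to\RR^d$ are only required to have convex superlinear scalarizations. They need not be smooth, and they may depend in any way on $t$, $L$ and the discount.

Theorem~\ref{main} gives the least $N$ when $n=1$, $L$ is analytic with positive second derivatives, and the discount is continuous and non-constant. Apart from Lagrangians that contain a single objective in disguise, $N$ is finite only in one explicit family with polynomial Hamiltonians. In that family Gauss quadrature is optimal among all formulas \eqref{HL}. For instance, $L(w)=(w^2+w^4,(w-1)^2)$ admits no formula \eqref{HL}, even for an exponential discount. The lower bounds already hold for a single coercive convex terminal cost.

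One may instead try to replace the discount by a simpler one, changing $L$ at the same time. For conflicting objectives, Theorem~\ref{id1} lists all such replacements in the setting above. Theorem~\ref{idn} and Proposition~\ref{dense} show that, in any dimension and for a dense class of smooth data, the only smooth replacements are scalings and rearrangements.

The second question is known in economics as observational equivalence. It has been studied for equilibrium strategies with one objective, where equivalent standard problems do exist: see \cite{Barro} and \cite[Section 8]{BKM}. Identifiability in static multiobjective problems is discussed in \cite{DZ}. Later work on dynamic multiobjective problems includes set-valued Hamilton-Jacobi-Bellman equations \cite{IZ} and Hopf-Lax representations of nonconvex Pareto fronts \cite{LCLD}. We are not aware of an earlier lower bound for \eqref{HL}.

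For $n=1$, formula \eqref{HL} implies that a measure spread over the dilates of one plane curve has the same projections, in an open set of directions, as a measure carried by $N$ curves. The idea of exploiting polynomial moments along lines comes from the converse of Abel's theorem \cite{G,HP}. Hankel determinants are used for a related problem on the Radon transform in \cite{Boman}. In contrast with the usual converse of Abel's theorem, one of our two families contains a continuum of curves.

\section{Preliminaries}

Let $C\subset\RR^d$ be a closed, convex, pointed cone with nonempty interior. Its dual cone $C^+=\{\zeta\mid\zeta\cdot z\ge0\ \forall z\in C\}$ then has nonempty interior. Infima are taken in the lattice of the sets $A=\cl(A+C)$ ordered by $\supseteq$, so that an infimum is the closure of a union (see \cite{Survey}).

For $\Lambda:\RR^n\to\RR^d$ and $\xi\in\RR^d$ we write $\Lambda_\xi=\xi\cdot\Lambda$. The \emph{scalarizations} of $\Lambda$ are the $\Lambda_\zeta$ with $\zeta\in C^+\setminus\{0\}$. We call $\Lambda$ \emph{admissible} if they are all convex and satisfy $\Lambda_\zeta(w)/|w|\to+\infty$ as $|w|\to\infty$. A star denotes the Legendre-Fenchel conjugate.

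The \emph{rank} of a Laurent series $\sum_{k\ge-s}e_kz^k$ is the rank of the Hankel matrix $(e_{i+j})_{i,j\ge0}$. The following classical facts will be used.
\begin{itemize}
\item[(F1)] (Kronecker, see \cite[Chapter XV]{Gant}.) Such a series has finite rank if and only if it is the expansion of a rational function. A rational function that vanishes at infinity and has at most $N$ poles, counted with multiplicity, has rank at most $N$.
\item[(F2)] (See \cite[Chapters II, III]{Sz}.) Let $\nu$ be a finite positive measure on a compact interval, with moments $e_k$. Then $\det(e_{i+j})_{0\le i,j\le m}\ne0$ if and only if the support of $\nu$ has more than $m$ points. If the support is infinite, there is a quadrature rule with $m+1$ nodes in the interval and positive weights that is exact up to degree $2m+1$.
\item[(F3)] (M\"untz, see \cite[Theorem 15.26]{Rudin}.) If $\sigma\neq0$ is a finite signed measure with compact support in $(0,\infty)$, the integers $k\ge1$ with $\int\delta^{-k}d\sigma(\delta)=0$ have a finite sum of reciprocals.
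\item[(F4)] (See \cite[Proposition 7.16]{Harris}.) An injective regular function on an irreducible complex algebraic curve generates the field of rational functions of the curve.
\end{itemize}

We also need a cancellation property. The argument is the one known for small solutions of delay equations \cite{Henry}.

\begin{lemma}\label{cancel}
Let $\mu$ be a probability measure with compact support in $(0,\infty)$. Let $f:[0,\infty)\to\RR$ be continuous, with $f(r)=O(r^k)$ as $r\to0$ for every $k$. If $\int\delta f(r/\delta)\,d\mu(\delta)=0$ for all $r>0$, then $f=0$.
\end{lemma}

\begin{proof}
With $\varphi(u)=f(e^u)$ the equation reads $\varphi*\nu=0$, where $\nu\ne0$ has compact support. Put $\varphi_0=\varphi\mathbf 1_{(-\infty,0]}\in L^2$. Its Fourier transform is entire, and $\varphi_0*\nu$ has compact support. An entire quotient of entire functions of exponential type is of exponential type, so $\varphi_0$ has compact support by the Paley-Wiener theorem. Thus $\varphi$ vanishes near $-\infty$. By Titchmarsh's theorem, two nonzero measures with supports bounded below have a nonzero convolution. Hence $\varphi=0$. For the three theorems used, see \cite{Levin}.
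\end{proof}

\section{Variational problem with discount}

The initial time $t<T$ is fixed from now on. We rescale $[t,T]$ to $[0,1]$, divide the discount by its mean, and write $g$ for $d_t(T)g$. This replaces $L(w)$ by $aL(w/(T-t))$ with a constant $a>0$. The value function becomes
$$
U(x)=\inf_{y(0)=x}\Big[\int_0^1D(s)L(\dot y(s))\,ds+g(y(1))+C\Big],
$$
where $y\in W^{1,1}$ and $L(\dot y)$ is integrable. The hypotheses to be used are these:
\begin{itemize}
\item[(h1)] $L$ is admissible, and $D:[0,1]\to(0,\infty)$ is continuous with $\int_0^1D=1$.
\item[(h2)] $L$ is $C^\infty$ and its scalarizations have positive definite Hessians.
\item[(h3)] $n=1$ and $L$ is real analytic.
\end{itemize}
Hypothesis (h1) is always in force. Let $\mu$ be the image of Lebesgue measure under $D$. It is a probability measure with mean $1$, and its support is the range $[\delta_-,\delta_+]$ of $D$. We set $H_\zeta=(L_\zeta)^*$ and
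\begin{equation}\label{K}
K(p,\zeta)=\int\delta H_\zeta(p/\delta)\,d\mu(\delta).
\end{equation}
Under (h2), $L_\zeta$ has a unique minimizer $w_\zeta$. The objectives are \emph{in conflict} if the scalarizations have no common minimizer. Equivalently, the Jacobian $\nabla L(w_\zeta)$ is nonzero for one, and then for every, $\zeta\in\inte C^+$.

By a \emph{kernel} we mean a convex set $\K\subseteq\RR^n\times\RR^d$ that projects onto $\RR^n$ and is invariant under addition of $\{0\}\times C$. It defines
$$
U_\K[g](x)=\cl\{z+g(x+v)\mid(v,z)\in\K\},\qquad
s_\K(p,\zeta)=\sup_{(v,z)\in\K}(p\cdot v-\zeta\cdot z).
$$
The value function comes from the kernel formed by the points $(\int\dot y,\int DL(\dot y)+c)$ with $c\in C$. Maximizing under the integral gives $s_\K=K$ for $\zeta\in C^+\setminus\{0\}$. The right side of \eqref{HL} comes from the kernel formed by the points $(\sum w_j,\sum\Lambda^j(w_j)+c)$, for which $s_\K=\sum_j(\Lambda^j_\zeta)^*$.

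\begin{lemma}\label{kernel}
Let $\K$ and $\K'$ be kernels.
\begin{itemize}
\item[(i)] $U_\K[g]=U_{\K'}[g]$ for every $g$ if and only if $s_\K=s_{\K'}$ on $\RR^n\times(C^+\setminus\{0\})$.
\item[(ii)] If $U_\K[g]=U_{\K'}[g]$ for one $g$ whose scalarizations are convex and tend to $+\infty$ at infinity, then $s_\K=s_{\K'}$ in a neighborhood of $\{0\}\times\inte C^+$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\zeta\in C^+\setminus\{0\}$ let $u(x)=\inf\{\zeta\cdot z\mid z\in U_\K[g](x)\}$. Taking $x+v$ as a new variable gives
$$
u^*(-p)=(g_\zeta)^*(-p)+s_\K(p,\zeta).
$$
So equality of the values implies $s_\K=s_{\K'}$ wherever $(g_\zeta)^*(-p)<\infty$. Any given $(p,\zeta)$ has this property for a suitable linear $g$. In case (ii), the pairs with this property form a convex set, which for each $\zeta$ contains $(p,\zeta)$ for all small $p$. It is therefore a neighborhood of $\{0\}\times\inte C^+$.

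Conversely, at every $(p,\zeta)\ne0$ with $\zeta\notin C^+\setminus\{0\}$ both support functions are $+\infty$. The equality in (i) thus gives $\cl\K=\cl\K'$. Every fiber $\{v\}\times\RR^d$ meets the relative interior of a kernel. Hence the fibers of $\K$ and $\K'$ have the same closures \cite[Theorem 6.6, Corollary 6.5.1]{Rock}, and the values agree.
\end{proof}

Let $N(L,D)\in\{1,2,\dots,\infty\}$ be the least $N$ for which there are admissible $\Lambda^1,\dots,\Lambda^N$ such that \eqref{HL} holds for all $x$ and $g$. Two classes of Lagrangians play a special role. In both, $\ell$ is a real convex function, $c\in\inte C$ and $a,b\in\RR^d$.
\begin{itemize}
\item $L$ is of \emph{scalar type} if $L(w)=\ell(w)c+a$. This is always the case if $d=1$.
\item For $n=1$, $L$ is of \emph{polynomial type of degree $2m$} if $L(w)=\ell(w)c+wb+a$, where $b\notin\RR c$ and $\ell^*$ is a polynomial of degree $2m$.
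\end{itemize}
In the second class the objectives are in conflict, and every
$$
H_\zeta(p)=(\zeta\cdot c)\,\ell^*\Big(\frac{p-\zeta\cdot b}{\zeta\cdot c}\Big)-\zeta\cdot a
$$
is a polynomial of degree $2m$.

\begin{proposition}\label{upper}
If $L$ is of scalar type, then $N(L,D)=1$. If all the $H_\zeta$ are polynomials of degree at most $2m$, then $N(L,D)\le m+1$.
\end{proposition}

\begin{proof}
In the first case, $k(p)=\int\delta\ell^*(p/\delta)\,d\mu$ is finite, convex and superlinear. Then $\Lambda=k^*c+a$ is admissible and $(\Lambda_\zeta)^*=K(\cdot,\zeta)$.

In the second case we may assume that $D$ is not constant. Apply (F2) to the image of $\delta\,d\mu(\delta)$ under $\delta\mapsto1/\delta$. We obtain nodes $u_j>0$ and weights $\omega_j>0$ with
$$
K(p,\zeta)=\sum_{j=1}^{m+1}\omega_jH_\zeta(u_jp).
$$
The $j$th term is $(\Lambda^j_\zeta)^*(p)$ for $\Lambda^j(w)=\omega_jL(w/(\omega_ju_j))$. In both cases Lemma~\ref{kernel}(i) applies.
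\end{proof}

\section{Hopf-Lax formulas with finitely many steps}

In this section (h1)--(h3) hold. Fix $\zeta\in\inte C^+$ and $\xi\in\RR^d$, and choose $\theta_0>0$ with $\zeta\pm2\theta_0\xi\in\inte C^+$. For an admissible $\Lambda$ put
$$
h(p,\theta)=(\Lambda_{\zeta-\theta\xi})^*(p),\qquad|\theta|\le\theta_0 .
$$
The right derivatives $\Lambda_\zeta'\pm2\theta_0\Lambda_\xi'$ are nondecreasing. Hence $\Lambda_\xi'=X\circ\Lambda'_\zeta$ for a function $X:\RR\to\RR$ with Lipschitz constant $1/(2\theta_0)$. Let $\rho$ be the image of Lebesgue measure under $\Lambda_\zeta'$. It is locally finite by superlinearity.

The first lemma expresses the derivatives of $h$ through $X$ and $\rho$.

\begin{lemma}\label{deriv}
At $\theta=0$, as distributions in $p$,
$$
h_{pp}=\rho,\qquad h_{p\theta}=X\rho,\qquad\partial_\theta^kh=\partial_p^{k-2}(X^k\rho)\quad(k\ge2).
$$
\end{lemma}

\begin{proof}
For each $\theta$ and all but countably many $p$, the supremum defining $h$ is attained at a single point $W(p,\theta)$. There $h_p=W$ and $h_\theta=\Lambda_\xi(W)$. Moreover $W$ is the endpoint of the half-line $\{w\mid\Lambda_\zeta'(w)-\theta\Lambda_\xi'(w)<p\}$. This gives the first two identities. For a test function $\psi$, Fubini's theorem also gives
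$$
\frac{d}{d\theta}\int\psi h\,dp=\int\psi(p)\Lambda_\xi(W(p,0))\,dp+\int X(q)\Big(\int_{q-\theta X(q)}^q\psi\Big)\rho(dq).
$$
The last integrand vanishes outside a compact set independent of $\theta$. Differentiating $k-1$ more times at $\theta=0$ yields $(-1)^k\int X^k\psi^{(k-2)}\,d\rho$.
\end{proof}

From now on $h,X,\rho$ are the objects attached to $L$. Thus $\rho=H_\zeta''>0$ and $X=L_\xi'\circ H_\zeta'$ are analytic functions on $\RR$, and $X(0)=\xi\cdot L'(w_\zeta)$. If $X(0)\ne0$, let $r(\theta)$ be the solution of $r=X(\theta r)$ near $X(0)$, and put
\begin{equation}\label{ab}
\beta(\theta)=\frac1{r(\theta)},\qquad\alpha(\theta)=\frac{\rho(\theta r(\theta))}{1-\theta X'(\theta r(\theta))}.
\end{equation}
These functions are holomorphic and nonzero for small $\theta\in\CC$.

\begin{remark}\label{affine}
Suppose that $\beta(\theta)=\beta_0+\beta_1\theta$. Multiplying by $r$ gives $1=\beta_0X(p)+\beta_1p$ at $p=\theta r(\theta)$, hence everywhere. So $X(p)=x_0+x_1p$ with real $x_0\ne0$ and $x_1$, and
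\begin{equation}\label{aff}
\beta=\frac{1-x_1\theta}{x_0},\qquad\alpha\beta=\frac1{x_0}\,\rho\Big(\frac{x_0\theta}{1-x_1\theta}\Big).
\end{equation}
Replacing $\xi$ by $(\xi-x_1\zeta)/x_0$ we get $X\equiv1$, $\beta\equiv1$ and $\alpha=\rho$.

If the objectives are in conflict, the vectors $\xi$ with $X(0)\ne0$ span $\RR^d$. Suppose that $\beta$ is affine for all of them. Then $L'=L_\zeta'c+b$ with $\zeta\cdot c=1$, $\zeta\cdot b=0$ and $b\ne0$, and $c\in\inte C$ by (h2). If $\rho$ is also a polynomial, then $L$ is of polynomial type.
\end{remark}

In the next three lemmas we assume that $D$ is not constant and that, for some admissible $\Lambda^1,\dots,\Lambda^N$,
\begin{equation}\label{loc}
K(p,\eta)=\sum_{j=1}^N(\Lambda^j_\eta)^*(p)\quad\text{for $(p,\eta)$ near $(0,\zeta)$.}
\end{equation}
Let $h^j,X_j,\rho_j$ be the objects attached to $\Lambda^j$, and set
$$
M_k(p)=\int\delta^{k-1}(X^k\rho)(p/\delta)\,d\mu(\delta).
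$$

\begin{lemma}\label{moments}
On an interval around $0$ the measures $\rho_j$ have bounded densities, and
$$
\sum_{j=1}^NX_j^k\rho_j=S_k:=M_k-Q_k\quad\text{a.e.},\qquad k\ge0,
$$
where $Q_0=Q_1=Q_2=0$ and, for $k\geq3$, $Q_k$ is a polynomial of degree at most $k-3$. The determinants $\Delta_l=\det(S_{i+j})_{0\le i,j<l}$ vanish identically for $l>N$.
\end{lemma}

\begin{proof}
By \eqref{K} and Lemma~\ref{deriv}, the derivatives $\partial_p^2$, $\partial_p\partial_\theta$ and $\partial_\theta^k$ of $K(p,\zeta-\theta\xi)$ at $\theta=0$ are $M_0$, $M_1$ and $M_k^{(k-2)}$. Compare them with the derivatives of $\sum h^j$. The first comparison is $\sum\rho_j=M_0$, which gives the densities, and the others give the formula. For a.e.\ $p$, the numbers $S_k(p)$ are therefore the moments of a positive measure with at most $N$ atoms. The last claim follows from (F2) and analyticity.
\end{proof}

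\begin{lemma}\label{noconf}
If the objectives are not in conflict, then $L$ is of scalar type.
\end{lemma}

\begin{proof}
Here $K(0,\zeta-\theta\xi)=-L_{\zeta-\theta\xi}(w_\zeta)$ is affine in $\theta$. Hence each convex function $h^j(0,\cdot)$ is affine for $|\theta|\le\varepsilon$, for some $\varepsilon>0$. Let $w_j$ minimize $\Lambda^j_\zeta$. The affine minorant $-\Lambda^j_{\zeta-\theta\xi}(w_j)$ touches $h^j(0,\theta)$ at $\theta=0$, so the two coincide. Thus $w_j$ minimizes both $\Lambda^j_{\zeta\pm\varepsilon\xi}$. The signs of their derivatives on each side of $w_j$ show that $|X_j(p)|\le|p|/\varepsilon$ for $\rho_j$-a.e.\ $p$.

It follows that $S_k=O(|p|^k)$. Also $M_k=O(|p|^k)$, because $X(0)=0$. So $Q_k=0$ for every $k$.

Fix a small $p\ne0$. The $M_k(p)$ are the moments of a positive measure whose support is the interval $\{\delta X(p/\delta)\mid\delta_-\le\delta\le\delta_+\}$. Since $\Delta_{N+1}=0$, this interval is a point. Hence $X(q)/q$ is constant on an interval, and $X$ is linear by analyticity. So every $L_\xi'$ is a multiple of $L_\zeta'$.
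\end{proof}

The following lemma is the main step.

\begin{lemma}\label{conf}
If the objectives are in conflict, then $L$ is of polynomial type.
\end{lemma}

\begin{proof}
Take any $\xi$ with $X(0)\ne0$. By Remark~\ref{affine} it suffices to show that $\beta$ is affine and that $\rho$ is a polynomial. We use the function
$$
\Gamma(z)=\int\frac{d\mu(\delta)}{\delta(\delta-z)},\qquad z\in\CC\setminus[\delta_-,\delta_+].
$$
The support of $\mu$ is the whole interval $[\delta_-,\delta_+]$. By the Stieltjes inversion formula, $\Gamma$ does not extend holomorphically to a neighborhood of any point of it. Since $\delta_-<\delta_+$, it does not extend meromorphically either. In particular $\Gamma$ has infinite rank.

\medskip\noindent\emph{Step 1: an analytic equation for the atoms.}
The $S_k$ are holomorphic in a common disc around $0$. Let $l$ be the largest integer with $\Delta_l\not\equiv0$. Then $1\le l\le N$. For a.e.\ small real $p$, the measure with moments $S_k(p)$ has exactly $l$ atoms. Let $B(z,p)=\sum_{i\le l}B_i(p)z^i$ be the monic polynomial of degree $l$ that vanishes at them. Then
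\begin{equation}\label{rec}
\sum_iB_i(p)S_{i+k}(p)=0\qquad(k\ge0).
\end{equation}
By Cramer's rule applied to the equations with $k<l$, the $B_i$ agree a.e.\ with meromorphic functions. They are bounded for a.e.\ small real $p$, because the atoms are among the $X_j(p)$. So they are holomorphic near $0$, and \eqref{rec} holds identically. Hence, for some $\varepsilon>0$, for complex $|p|\le\varepsilon$ and for large $|z|$,
$$
\sum_{k\ge0}S_k(p)z^{-k-1}=\frac{A(z,p)}{B(z,p)},
$$
where $A$ is a polynomial in $z$ with holomorphic coefficients. By continuity, $B(\cdot,p)$ has only real zeros for every small real $p$.

\medskip\noindent\emph{Step 2: restriction to lines through the origin.}
Decreasing $\varepsilon$ if necessary, define for $|p|\le\varepsilon$
\begin{equation}\label{Phi}
\Phi(z,p)=\int\frac{\rho(p/\delta)}{\delta\,(z-\delta X(p/\delta))}\,d\mu(\delta)-\frac{A(z,p)}{B(z,p)}.
\end{equation}
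Choose $R$ so that, for these $p$, all the points $\delta X(p/\delta)$ and all the zeros of $B(\cdot,p)$ lie in $|z|<R$. For $|z|\ge R$ we have
\begin{equation}\label{series}
\Phi(z,p)=\sum_{k\ge0}Q_k(p)z^{-k-1}.
\end{equation}
Cauchy's estimates give $|Q_k(p)|\le c_1R^k$ for $|p|\le\varepsilon$. Since $\deg Q_k\le k$, the maximum principle gives
$$
|Q_k(p)|\le c_1R^k\max(1,|p|/\varepsilon)^k\qquad(p\in\CC).
$$

Let $|\theta|\le\varepsilon/(3R)$ and put $p=\theta z$. The series \eqref{series} is then holomorphic for $|z|>R$ and vanishes at infinity. Formula \eqref{Phi} applies for $|z|\le2R$, and the two expressions agree in the common annulus.

The function $B(z,\theta z)$ has no zero on $|z|=2R$ for any of these $\theta$. So it has $l$ zeros inside, as it does for $\theta=0$. By Rouch\'e's theorem, $z-\delta X(\theta z/\delta)$ has exactly one zero in $|z|<2R$, and it lies in $|z|<R$. For small $\theta$ this zero is $\delta r(\theta)$, and the integrand of \eqref{Phi} has residue $\alpha(\theta)/\delta$ there. Put $\gamma=\alpha\beta$. The integral of these polar parts is
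$$
\int\frac{\alpha(\theta)\,d\mu(\delta)}{\delta\,(z-\delta r(\theta))}=-\gamma(\theta)\Gamma(\beta(\theta)z).
$$
Consequently, for small $\theta$, the function
\begin{equation}\label{E}
E_\theta(z)=\Phi(z,\theta z)+\gamma(\theta)\Gamma(\beta(\theta)z)
\end{equation}
is meromorphic on $\CC$, has at most $N$ poles and vanishes at infinity. By (F1), its Laurent series at $z=0$ has rank at most $N$.

\medskip\noindent\emph{Step 3: $\beta$ and $\gamma$ are rational.}
Since $X(0)\ne0$, the integral in \eqref{Phi} is holomorphic in a polydisc $\Pi=\{|z|,|p|<\varepsilon_1\}$. There $\Phi=F/B$ with $F$ holomorphic. Let $B^0$ be the lowest nonzero homogeneous part of $B$ at the origin, let $s$ be its degree, and put $\pi(\theta)=B^0(1,\theta)$. Expanding $F$ and $B$ into homogeneous parts we get, for every $\theta\in\CC$ with $\pi(\theta)\ne0$,
$$
\Phi(z,\theta z)=\sum_{k\ge-s}P_k(\theta)z^k\quad\text{near }z=0 .
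$$
The $P_k$ are rational functions whose finite poles are zeros of $\pi$.

Let $Z$ be the set of $(\theta,u,v)\in\CC^3$ with $\pi(\theta)uv\ne0$ such that $\sum P_k(\theta)z^k+v\Gamma(uz)$ has rank at most $N$. It is defined by the vanishing of minors, so it is an algebraic subset of $\{\pi(\theta)uv\ne0\}$.

The coordinate $\theta$ is injective on $Z$. Indeed, if $(\theta,u,v)$ and $(\theta,u',v')$ lie in $Z$, then $v\Gamma(uz)-v'\Gamma(u'z)$ has finite rank. It therefore equals a rational function on the complement of the radial segments $u^{-1}[\delta_-,\delta_+]$ and $u'^{-1}[\delta_-,\delta_+]$, since this complement is connected. If $u\ne u'$, one segment has a point outside the other, and $\Gamma$ would extend meromorphically at the corresponding point. So $u=u'$. Then $v=v'$, because $\Gamma$ is not rational.

It follows that $\dim Z\le1$. By Step 2, $(\theta,\beta(\theta),\gamma(\theta))\in Z$ for $\theta$ in a small punctured disc. This connected analytic curve lies in one irreducible component of $Z$. By (F4), $\beta$ and $\gamma$ are rational functions of $\theta$. The minors then vanish identically in $\theta$. Hence the germ \eqref{E} at $z=0$ has rank at most $N$ for all but finitely many $\theta\in\CC$.

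\medskip\noindent\emph{Step 4: $\beta$ is affine.}
For all but finitely many $\theta$, the function $E_\theta$ is rational, $\beta(\theta)\gamma(\theta)\ne0$, and $\Phi(z,\theta z)$ is meromorphic in the disc $|z|<\varepsilon_1/\max(1,|\theta|)$. So $\Gamma(\beta(\theta)z)$ extends meromorphically to this disc, which therefore cannot contain $\delta_-/\beta(\theta)$. This means that
$$
|\beta(\theta)|\le\frac{\delta_-}{\varepsilon_1}\max(1,|\theta|).
$$
A rational function with this bound is affine.

\medskip\noindent\emph{Step 5: $\rho$ is a polynomial.}
By \eqref{aff} and Step 3, $\rho$ is rational. It has no real pole, since it is analytic on $\RR$. Suppose that it has a non-real pole. By \eqref{aff}, $\gamma$ then has a non-real pole $\theta_1$, and $\beta(\theta_1)\ne0$.

As $\lambda\to0$ through real values, $\lambda^{-s}B(\lambda z,\lambda)\to B^0(z,1)\not\equiv0$. By Step 1 and Hurwitz's theorem, $B^0(\cdot,1)$ has only real zeros. Hence $\pi(\theta_1)=\theta_1^sB^0(1/\theta_1,1)\ne0$, and every $P_k$ is finite at $\theta_1$. Divide \eqref{E} by $\gamma(\theta)$ and let $\theta\to\theta_1$. The coefficients converge to those of $\Gamma(\beta(\theta_1)z)$, which thus has rank at most $N$. This is a contradiction.
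\end{proof}

We can now determine the number of steps.

\begin{theorem}\label{main}
Assume (h1)--(h3) and let $D$ be non-constant. Then
$$
N(L,D)=\begin{cases}1&\text{if $L$ is of scalar type,}\\ m+1&\text{if $L$ is of polynomial type of degree $2m$,}\\ \infty&\text{otherwise.}\end{cases}
$$
Moreover, let $g$ be any one terminal cost whose scalarizations are convex and tend to $+\infty$ at infinity. Then \eqref{HL} cannot hold for all $x$ with fewer than $N(L,D)$ admissible Lagrangians, even if they depend on $g$.
\end{theorem}

\begin{proof}
The upper bounds are in Proposition~\ref{upper}. Suppose that \eqref{HL} holds with $N<\infty$ steps for one such $g$. Lemma~\ref{kernel}(ii) gives \eqref{loc}. By Lemmas~\ref{noconf} and \ref{conf}, $L$ is of scalar or of polynomial type.

It remains to show that $N\ge m+1$ in the second case. Choose $\xi$ with $X\equiv1$, and let $\rho_0p^{2m-2}$ be the leading term of $\rho$. Then $M_k$ is a polynomial with leading term
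$$
\rho_0\,p^{2m-2}\int\delta^k\,\delta^{1-2m}d\mu(\delta).
$$
For $k\le2m$, the polynomial $Q_k$ is zero or has degree at most $2m-3$. So $S_k$ has the same leading term as $M_k$. The coefficient of $p^{(2m-2)(m+1)}$ in $\Delta_{m+1}$ is therefore $\rho_0^{m+1}$ times a Hankel determinant of the measure $\delta^{1-2m}d\mu$. By (F2) it is not zero. Lemma~\ref{moments} gives $m+1\le N$.
\end{proof}

\begin{example}
Let $C=\RR^2_+$ and $g(y)=\sqrt{1+y^2}\,(1,1)$, and let the discount be non-constant. If $\ell^*(p)=p^2+p^{2m}$ with $m\geq1$, then $L(w)=(\ell(w),\ell(w)+w)$ needs exactly $m+1$ steps. No finite number of steps suffices for
$$
L(w)=(w^2+w^4,(w-1)^2)\qquad\text{or}\qquad L(w)=(\cosh w,\cosh w+w).
$$
All these costs satisfy the hypotheses of \cite{V}, and each objective on its own needs just one step.
\end{example}

\section{Identification of the discount}

Two pairs $(L,D)$ and $(\tilde L,\tilde D)$ satisfying (h1) are \emph{equivalent} if they have the same value function for every $g$. By Lemma~\ref{kernel} this means $K=\tilde K$. The scaling between discount and Lagrangian has been fixed by $\int D=1$. By \eqref{K}, the distribution $\mu$ is the most that can be recovered about $D$. A nonincreasing $D$ is determined by $\mu$.

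\begin{theorem}\label{id1}
Let $(L,D)$ satisfy (h1)--(h3), with objectives in conflict, and let $(\tilde L,\tilde D)$ satisfy (h1). The two pairs are equivalent if and only if $\tilde L=L$ and
\begin{itemize}
\item[(i)] $\tilde\mu=\mu$, when $L$ is not of polynomial type;
\item[(ii)] $\int\delta^{-k}d\tilde\mu=\int\delta^{-k}d\mu$ for $1\le k\le2m-1$, when $L$ is of polynomial type of degree $2m$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{K}. Assume $K=\tilde K$ and let $\zeta\in\inte C^+$. At $p=0$, the function $\tilde K(\cdot,\zeta)$ has the same value and one-sided derivatives as $\tilde H_\zeta$, and likewise for $K$. So $\tilde L_\zeta$ has the same minimum as $L_\zeta$ and the same unique minimizer $w_\zeta$. Both $L(w_\zeta)$ and $\tilde L(w_\zeta)$ are supergradients of the differentiable concave function $\zeta\mapsto\min L_\zeta$, so they are equal.

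The derivative of $w_{\zeta-\theta\xi}$ at $\theta=0$ is $X(0)\rho(0)$, which is nonzero for some $\xi$. Hence the points $w_\zeta$ fill an open set, on which $\tilde L=L$. By convexity, $\tilde H_\zeta=H_\zeta$ near $0$. With $\sigma=\mu-\tilde\mu$ we obtain
\begin{equation}\label{sigma}
\int\delta H_\zeta(p/\delta)\,d\sigma(\delta)=0
\end{equation}
for small $p$, and by analyticity for all $p$. Therefore $\int\delta(H_\zeta-\tilde H_\zeta)(p/\delta)\,d\tilde\mu=0$ for all $p$. Lemma~\ref{cancel}, applied on each half-line, gives $\tilde H_\zeta=H_\zeta$. Thus $\tilde L=L$.

Now fix $\zeta$, and $\xi$ with $X(0)\ne0$. Near $(0,0)$ let $q(p,\theta)$ solve $q-\theta X(q)=p$. Then $h_{pp}=\rho(q)q_p$ and $q_\theta=X(q)q_p$. Hence $\partial_p(f(q)q_p)=\partial_\theta(f(q)q_p/X(q))$ for every smooth $f$. Iterating gives Lagrange's formula
\begin{equation}\label{lagr}
\partial_p^{k+2}h(0,\theta)=\frac{d^k}{d\theta^k}\big(\alpha\beta^k\big),\qquad k\ge0 .
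\end{equation}
Let $\mathcal E=\{k\ge0\mid\int\delta^{-k-1}d\sigma\ne0\}$. By \eqref{sigma}, used for the weights $\zeta-\theta\xi$, both sides of \eqref{lagr} vanish for $k\in\mathcal E$. So $\alpha\beta^k$ is a polynomial of degree less than $k$ for these $k$.

Suppose that $\sigma\ne0$. By (F3), $\mathcal E$ is infinite and contains two consecutive integers. The second property shows that $\alpha$ and $\beta$ are rational. The first then shows that $\beta$ has no finite pole and has degree at most one. By Remark~\ref{affine} we can change $\xi$ so that $\beta\equiv1$ and $\alpha=\rho$. The same argument then shows that $\rho$ is a polynomial, so $L$ is of polynomial type. This proves (i).

In case (ii), choose $\xi$ with $X\equiv1$. The right side of \eqref{lagr} is $\rho^{(k)}$, which is not identically zero for $k\le2m-2$. Hence these $k$ are not in $\mathcal E$.
\end{proof}

For arbitrary $n$ we consider the following condition, which implies conflict:
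\begin{itemize}
\item[(h4)] There are $\zeta\in\inte C^+$ and $\xi\in\RR^d$ such that, with $v=\nabla L_\xi(w_\zeta)$, the directional derivatives $\partial_v^kH_\zeta(0)$ are nonzero for all $k\ge2$.
\end{itemize}

\begin{theorem}\label{idn}
Let $(L,D)$ and $(\tilde L,\tilde D)$ satisfy (h1) and (h2), and let $L$ satisfy (h4). If the pairs are equivalent, then $\tilde\mu=\mu$ and $\tilde L=L$.
\end{theorem}

\begin{proof}
Put $h(p,\theta)=H_{\zeta-\theta\xi}(p)$. Differentiating $h_\theta=L_\xi(\nabla h)$, with $\nabla h$ the gradient in $p$, gives the homogeneous Monge-Amp\`ere equation
\begin{equation}\label{MA}
h_{\theta\theta}=\nabla h_\theta\cdot(\nabla^2h)^{-1}\nabla h_\theta .
\end{equation}
It also gives $(\nabla^2h)^{-1}\nabla h_\theta=v$ at $(0,0)$. Equation \eqref{MA} holds for $\tilde h$ as well.

Let $h_k(p,\theta)$ be the Taylor term of degree $k$ in $p$. From $K=\tilde K$ we get
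$$
\tilde h_k=\kappa_kh_k,\qquad\kappa_k=\frac{\int\delta^{1-k}d\mu}{\int\delta^{1-k}d\tilde\mu},\qquad\kappa_0=\kappa_1=1 .
$$
At $(0,0)$ the left side of \eqref{MA} is the same for $h$ and $\tilde h$. The right sides are $\partial_v^2H_\zeta(0)$ and $\kappa_2^{-1}\partial_v^2H_\zeta(0)$. So $\kappa_2=1$.

Let $k\ge3$ and assume $\kappa_j=1$ for $j<k$. Then $e=\tilde h-h$ satisfies
$$
e_{\theta\theta}=O(|p|^k),\qquad\nabla e_\theta=O(|p|^{k-1}),\qquad\nabla^2e=(\kappa_k-1)\nabla^2h_k+O(|p|^{k-1}).
$$
Subtract the two equations \eqref{MA} at $\theta=0$, using
$$
(\nabla^2\tilde h)^{-1}-(\nabla^2h)^{-1}=-(\nabla^2\tilde h)^{-1}\,\nabla^2e\,(\nabla^2h)^{-1}.
$$
The terms of degree $k-2$ give $(\kappa_k-1)\partial_v^2h_k(p,0)=0$. Applying $\partial_v^{k-2}$ and (h4), we find $\kappa_k=1$.

So $\mu$ and $\tilde\mu$ agree on all polynomials in $1/\delta$, and $\mu=\tilde\mu$. Then, for every $\eta\in\inte C^+$, the function $H_\eta-\tilde H_\eta$ vanishes to infinite order at $0$. Lemma~\ref{cancel}, applied on each ray, gives $\tilde L=L$.
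\end{proof}

\begin{corollary}\label{two}
Assume (h1) and (h2), with any $n$. If the objectives are in conflict and $D$ is not constant, then $N(L,D)\ge2$. Equality holds if $L$ is quadratic.
\end{corollary}

\begin{proof}
If one step sufficed, $(L,D)$ would be equivalent to a pair $(\Lambda,1)$. Here $\Lambda_\zeta=K(\cdot,\zeta)^*$, so $\Lambda$ satisfies (h2). The proof of $\kappa_2=1$ uses only $v\ne0$. It gives $\int\delta^{-1}d\mu=1=\int\delta\,d\mu$, and $D$ is constant by Jensen's inequality. The last claim follows from Proposition~\ref{upper}.
\end{proof}

Finally we show that (h4) is dense among conflicting objectives.

\begin{proposition}\label{dense}
Let $L$ satisfy (h1) and (h2), with objectives in conflict. There is $\phi\in C_c^\infty(\RR^n,\RR^d)$ such that $L+\lambda\phi$ satisfies (h1), (h2) and (h4) for all small $\lambda$ outside a countable set.
\end{proposition}

\begin{proof}
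Fix $\zeta\in\inte C^+$, a vector $\xi$ with $v=\nabla L_\xi(w_\zeta)\ne0$, and $c$ with $\zeta\cdot c=1$. Let $\phi(w)=\frac13(v\cdot(w-w_\zeta))^3c$ near $w_\zeta$. For small $\lambda$, (h1) and (h2) persist by compactness, and $w_\zeta$ and $v$ do not change.

Let $H^\lambda_\zeta$ be the perturbed Hamiltonian, and let $\sum_{k\ge1}z_ks^k$ be the Taylor series of $z(s)=\nabla H^\lambda_\zeta(sv)-w_\zeta$. It is determined by
$$
\nabla L_\zeta(w_\zeta+z)+\lambda(v\cdot z)^2v=sv .
$$
By induction, $z_k$ is a polynomial in $\lambda$ of degree at most $k-1$, and the nonlinear terms of $\nabla L_\zeta$ contribute only to degrees at most $k-2$. If those terms are dropped, $u=v\cdot z$ solves
$$
u+a\lambda u^2=as,\qquad a=v\cdot\nabla^2L_\zeta(w_\zeta)^{-1}v>0 .
$$
The coefficient of $s^k$ in this solution is $a^k(-a\lambda)^{k-1}$ times a Catalan number. Hence $\partial_v^{k+1}H^\lambda_\zeta(0)=k!\,v\cdot z_k$ is a nonzero polynomial in $\lambda$ for every $k\ge1$. These polynomials have countably many zeros in all.
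\end{proof}

\section{Conclusions}

At a fixed initial time, the discounted formula of \cite{RZ} is the classical Hopf-Lax formula for a different Lagrangian. The multiobjective formula of \cite{V} is not related in this way to that of \cite{HV}. Under (h1)--(h3) and with a non-constant discount, it reduces to finitely many undiscounted steps only for Lagrangians of scalar or polynomial type, and the number of steps is known exactly.

Two limitations remain. For $n\ge2$ we have proved the identification theorem and the bound $N\ge2$, but we have not classified the Lagrangians with finite $N$. Also, all the results concern exact representations, and the best error attainable with $N$ steps is left open.

\begin{thebibliography}{99}

\bibitem{Barro} \textsc{R.~Barro,} \emph{Ramsey meets Laibson in the neoclassical growth model}, Quart. J. Econ. \textbf{114} (1999), 1125--1152.

\bibitem{BKM} \textsc{T.~Bj\"ork, M.~Khapko, A.~Murgoci,} \emph{Time inconsistent stochastic control in continuous time: theory and examples}, arXiv:1612.03650.

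\bibitem{Boman} \textsc{J.~Boman,} \emph{A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case}, J. Geom. Anal. \textbf{31} (2021), 2726--2741.

\bibitem{DZ} \textsc{C.~Dong, B.~Zeng,} \emph{Inferring parameters through inverse multiobjective optimization}, arXiv:1808.00935.

\bibitem{Gant} \textsc{F.R.~Gantmacher,} \emph{The Theory of Matrices}, Vol.~2, Chelsea 1959.

\bibitem{G} \textsc{P.A.~Griffiths,} \emph{Variations on a theorem of Abel}, Invent. Math. \textbf{35} (1976), 321--390.

\bibitem{Survey} \textsc{A.H.~Hamel, F.~Heyde, A.~L\"ohne, B.~Rudloff, C.~Schrage,} \emph{Set optimization -- a rather short introduction}, in: Set Optimization and Applications -- The State of the Art, Springer 2015, 65--141.

\bibitem{HV} \textsc{A.H.~Hamel, D.~Visetti,} \emph{The value functions approach and Hopf-Lax formula for multiobjective costs via set optimization}, J. Math. Anal. Appl. \textbf{483} (2020), 123605.

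\bibitem{Harris} \textsc{J.~Harris,} \emph{Algebraic Geometry: A First Course}, Springer 1992.

\bibitem{HP} \textsc{G.~Henkin, M.~Passare,} \emph{Abelian differentials on singular varieties and variations on a theorem of Lie-Griffiths}, Invent. Math. \textbf{135} (1999), 297--328.

\bibitem{Henry} \textsc{D.~Henry,} \emph{Small solutions of linear autonomous functional differential equations}, J. Differential Equations \textbf{8} (1970), 494--501.

\bibitem{Hopf} \textsc{E.~Hopf,} \emph{Generalized solutions of non-linear equations of first order}, J. Math. Mech. \textbf{14} (1965), 951--973.

\bibitem{IZ} \textsc{M.~\.I\c{s}eri, J.~Zhang,} \emph{Set-valued Hamilton-Jacobi-Bellman equations}, arXiv:2311.05727.

\bibitem{Lax} \textsc{P.D.~Lax,} \emph{Hyperbolic systems of conservation laws II}, Comm. Pure Appl. Math. \textbf{10} (1957), 537--566.

\bibitem{Levin} \textsc{B.Ya.~Levin,} \emph{Lectures on Entire Functions}, American Mathematical Society 1996.

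\bibitem{LCLD} \textsc{S.~Liu, P.~Chen, Y.~Lee, J.~Darbon,} \emph{Algorithms and differential game representations for exploring nonconvex Pareto fronts in high dimensions}, arXiv:2602.11515.

\bibitem{RZ} \textsc{J.P.~Rinc\'on-Zapatero,} \emph{Hopf-Lax formula for variational problems with non-constant discount}, J. Geom. Mech. \textbf{1} (2009), 357--367.

\bibitem{Rock} \textsc{R.T.~Rockafellar,} \emph{Convex Analysis}, Princeton University Press 1970.

\bibitem{Rudin} \textsc{W.~Rudin,} \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill 1987.

\bibitem{Sz} \textsc{G.~Szeg\H{o},} \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society 1975.

\bibitem{V} \textsc{D.~Visetti,} \emph{The Hopf-Lax formula for multiobjective costs with non-constant discount via set optimization}, arXiv:2105.02157.

\end{thebibliography}
\end{document}
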